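# Training Linear SVMs with Fewer Cutting Planes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane training of a linear Support Vector Machine (SVM) consults the data only by asking for the most violated constraint at a given weight vector. Let $\kappa=CR^2/\epsilon$, where $C$ is the regularization constant, $R$ bounds the norms of the examples, and $\epsilon$ is the precision. Joachims proved that $O(\kappa/\epsilon)$ such requests suffice, and later work reduced this to $O(\kappa)$. Smoothing methods need $O(\kappa^{1/2})$ iterations, but require stronger access to the data. This paper gives a polynomial-time cutting-plane algorithm that needs only $\tilde O(\kappa^{3/7})$ most violated constraints in expectation, and $\tilde O(\kappa^{7/16})$ deterministically. Both bounds are dimension-free and also hold for ordinal regression. With a third parameter setting, the algorithm trains a classification SVM deterministically in time $\tilde O(sn\kappa^{1/3})+s\kappa^{O(1)}$ on $n$ examples with $s$ non-zero features on average.

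**Keywords:** Support Vector Machines, Training Algorithms, Cutting Planes, Oracle Complexity

## 1. INTRODUCTION

Linear SVMs are routinely trained on large collections of sparse examples. Joachims [7] showed that this takes time $O(sn)$ when $C$, $R$ and $\epsilon$ are fixed. His algorithm alternates between solving a small optimization problem and making one pass over the data to find the most violated constraint. The constant hidden in $O(sn)$ therefore depends on the number of constraints requested, which he bounded by $\max\{2/\epsilon,\,8CR^2/\epsilon^2\}$.

With $\kappa=CR^2/\epsilon$, the bound was later improved to $O(\kappa)$ [8, 24]. To our knowledge, this is the best published bound for training from most violated constraints. Each such constraint supplies a value and a subgradient of the objective, and for general strongly convex objectives order $\kappa$ subgradients are necessary [19]. Zhang, Saha and Vishwanathan [25] gave instances on which the standard cutting-plane method needs $\Omega(1/\epsilon)$ iterations. They reached $O(\kappa^{1/2})$ iterations, and deterministic time $O(sn\kappa^{1/2})$, by replacing cutting planes with Nesterov's smoothing [20].

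We show that most violated constraints alone are enough to beat the smoothing rate. Writing $\tilde O$ to hide powers of $\log\kappa$, our results are as follows. First, $\tilde O(\kappa^{3/7})$ most violated constraints suffice in expectation, and the output is always correct. Second, $\tilde O(\kappa^{7/16})$ suffice without randomization. Third, with direct access to the examples, deterministic training takes time $\tilde O(sn\kappa^{1/3})+s\kappa^{O(1)}$. This improves on $O(sn\kappa^{1/2})$ once $n$ exceeds a fixed polynomial in $\kappa$.

The algorithm uses two kinds of cuts. Cheap cuts cost one request and keep the objective at the query point moderately small. Because it is small, a short weighted sum of most violated constraints approximates a smoothed constraint accurately. These sums are the expensive cuts. They lie close to a low-dimensional subspace, so few of them are needed. A single query point, the common center of two ellipsoids, lets us count the two kinds separately.

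## 2. STRUCTURAL SVMS

We recall the formulation of [7], and then describe the smoothed constraints that the algorithm uses.

### 2.1 Classification

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the training set, with $x_i\in\mathbb R^N$, $\|x_i\|\le R$ and $y_i\in\{-1,+1\}$. Put $a_i=y_ix_i$. Angle brackets denote averages over $i$, so that $\langle ca\rangle=\frac1n\sum_ic_ia_i$. Scalar functions act on vectors entry by entry.

**OP 1. (Classification SVM, objective divided by $C$)**
$$\min_w\ F(w)=\frac{\|w\|^2}{2C}+\big\langle(1-w^Ta)_+\big\rangle$$

**OP 2. (Structural Classification SVM)**
$$\min_{w,\xi}\ \tfrac12\|w\|^2+C\xi\qquad s.t.\quad\forall c\in\{0,1\}^n:\ w^T\langle ca\rangle\ge\langle c\rangle-\xi$$

The two problems have the same solution $w^*$ [7, Theorem 1]. We call $w$ *$\epsilon$-accurate* if $F(w)\le F(w^*)+\epsilon$. For such $w$, put $\xi=\langle(1-w^Ta)_+\rangle-\epsilon$. Then $(w,\xi)$ has at most the optimal objective value of OP2, and $(w,\xi+\epsilon)$ is feasible. These are the two properties asserted in [7, Theorem 3].

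The most violated constraint at $w$ has $c_i=\mathbf 1[w^Ta_i<1]$. An *oracle call* at $w$ returns $\langle c\rangle$ and $\langle ca\rangle$ for this $c$, and nothing else. It can be answered in time $O(sn)$. We measure time in operations on real numbers and assume $s\ge1$.

If $\epsilon\ge1$, then $w=0$ is $\epsilon$-accurate. If $CR^2<1$, then $w^*=C\langle a\rangle$, which one call at $0$ provides. So we assume $\epsilon<1\le CR^2$, which gives $1/\epsilon\le\kappa$. The analysis uses $\kappa$ only as an upper bound on $CR^2/\epsilon$. We may therefore also assume that $\kappa$ exceeds a large absolute constant. Throughout, $\Lambda=2\ln\kappa$.

### 2.2 Smoothed Constraints

Every $c\in[0,1]^n$ gives a valid constraint, since it is a convex combination of binary vectors. We obtain such vectors by rounding the logistic function $\sigma(t)=1/(1+e^{-t})$.

Let $J\le\kappa$ be a power of two and $\beta=e^{-1/J}$. For an offset $\omega\in[0,1)$, let $\lceil t\rceil_\omega$ be the smallest point of the grid $(\mathbb Z+\omega)/J$ that is at least $t$. Define
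$$\sigma_\omega(t)=\begin{cases}0&t\le-\Lambda\\ \sigma(\lceil t\rceil_\omega)&-\Lambda<t\le\Lambda\\ 1&t>\Lambda.\end{cases}$$
This function is a convex combination of $O(J\Lambda)$ indicators $\mathbf 1[t>\theta]$ with $|\theta|\le\Lambda$.

**Lemma 1.** *Let $c=\sigma_\omega(t)$.*

*(a) If $c'=\sigma(t)$ or $c'=\sigma_{\omega'}(t)$, then $c'\ge\beta c$ and $1-c'\ge\beta(1-c)$.*

*(b) $\sigma(t)\le c/\beta+\kappa^{-2}$ and $1-\sigma(t)\le(1-c)/\beta+\kappa^{-2}$.*

*(c) $|c-\sigma(t)|\le3\sigma'(t)/J+\kappa^{-2}$.*

*(d) For uniformly random $\omega$ and any $t,t'$,*
$$\mathbb E|\sigma_\omega(t')-\sigma_\omega(t)|\le3|\sigma(t')-\sigma(t)|+6\kappa^{-2}.$$

*Proof.* The logarithms of $\sigma$, $1-\sigma$ and $\sigma'$ are 1-Lipschitz. This gives (a)–(c) for $t\in(-\Lambda,\Lambda]$. Outside this range they follow from $\sigma(-\Lambda)\le\kappa^{-2}$ and $\sigma(\Lambda)\ge\exp(-\kappa^{-2})\ge\beta$.

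For (d), let $t<t'$. Replacing $\sigma_\omega(\cdot)$ by $\sigma(\lceil\cdot\rceil_\omega)$ changes each value by at most $3\kappa^{-2}$. The latter function is non-decreasing, and $\lceil t\rceil_\omega-t$ is uniform on $[0,1/J)$. Its expected increment is therefore $J\int_0^{1/J}(\sigma(t'+y)-\sigma(t+y))\,dy\le e\,(\sigma(t')-\sigma(t))$. $\square$

## 3. CUTTING-PLANE ALGORITHM

### 3.1 Classification

Like a level method [14, 15], the algorithm works in stages. A stage receives $w_0$, $L$ and $\Delta$ with
$$L\le F(w^*)\le F(w_0)\le L+\Delta.\tag{1}$$
It returns new values of $w_0$ and $L$ for which (1) holds with $7\Delta/8$ in place of $\Delta$. We start from $w_0=0$, $L=0$, $\Delta=1$, and output $w_0$ as soon as $\Delta\le\epsilon$. There are $O(\Lambda)$ stages.

Within a stage, put
$$\mu=\frac{\Delta}{2\Lambda},\qquad \ell=\frac{L+\Delta/2}{\mu},\qquad B=\sqrt{2C\Delta},\qquad r_i(w)=\frac{1-w^Ta_i}{\mu},\qquad q(w)=\frac{\|w\|^2}{2C\mu}.$$
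We work with the rescaled objective $f=F/\mu$, its convex lower bounds $f_c$ for $c\in[0,1]^n$, and their errors $D_c$:
$$f=q+\langle r_+\rangle,\qquad f_c=q+\langle cr\rangle,\qquad D_c=f-f_c=\big\langle(1-c)\,r_++c\,(-r)_+\big\rangle.$$
By (1), $f\ge\ell-\Lambda$ everywhere and $f(w_0)\le\ell+\Lambda$.

Strong convexity gives $\|w_0-w^*\|\le B$, so we search among the points $w=w_0+Bu$ with $\|u\|\le1$. Since $\|w^*\|\le\sqrt{2C}$, these points have $\|w\|\le3\sqrt{2C}$ and $|r_i(w)|\le\kappa^2$. For any such $w$ and any $S\in\mathbb R^n$, Lemma 1(a,b) gives
$$\beta D_{\sigma_\omega(S)}\le D_{\sigma_{\omega'}(S)},\qquad \beta D_{\sigma_\omega(S)}\le D_{\sigma(S)}\le D_{\sigma_\omega(S)}/\beta+1.\tag{2}$$

**Cuts.** Suppose $c$ has violation $v=f_c(w)-\ell>0$ at $w=w_0+B\bar u$. The *cut of $c$* is the pair $(g,\bar u)$ with $g=2B\nabla f_c(w)/v$. Its *slack* at $u$ is $g^T(\bar u-u)$. By convexity of $f_c$, the slack is at least 2 whenever $f(w_0+Bu)\le\ell$.

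Cheap cuts are kept in a working set $\mathcal W_1$ and expensive cuts in $\mathcal W_2$. The query point comes from the following problem.

**OP 3. (Common Center)**
$$\min_{\|u\|\le1,\ Q_1,Q_2\succ0}\ \Psi=\sum_{k=1}^2\Big[\|u\|^2+\operatorname{tr}Q_k-\frac{N+\ln\det(K_kQ_k)}{K_k}\Big]$$
$$s.t.\quad\forall k\ \forall(g,\bar u)\in\mathcal W_k:\ \sqrt{g^TQ_kg}\le g^T(\bar u-u)$$

With empty working sets the optimum is 0. The weights are $K_1=\Lambda^3\sqrt\kappa/J$ and $K_2=\Lambda^3/\eta$, where $J$ and $\eta$ come from one of three settings.

| Setting | $J$ (rounded up to a power of two) | $\eta$ | Purpose |
|---|---|---|---|
| I | $\kappa^{1/14}$ | $J^{-5}$ | few calls, randomized |
| II | $\kappa^{1/16}$ | $J^{-6}$ | few calls, deterministic |
| III | $\kappa^{1/6}$ | $J^{-2}$ | few passes, deterministic |

**Steps.** The algorithm maintains a weighted average $z$ of $w_0$ and earlier query points, with total weight $T\ge1$. Let $S=T\,r(z)$. A *step* of length $\tau$ adds the current query point $w$ to this average with weight $\tau$, which changes $S$ to $S+\tau r(w)$. The allowed lengths are $\mathcal T=\{\eta,\eta/2,\eta/4,\dots\}$, ending with the first value that is at most $\kappa^{-3}$.

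**The offset.** The *mass* of an interval $I\subseteq(0,1]$ is the fraction of indices $i$ with $S_i\in(-\Lambda,\Lambda]$ and $JS_i\in I+\mathbb Z$. Starting from $(0,1]$, we repeatedly keep the half-open half of smaller mass, the left one in case of a tie. This gives an interval of length $J^{-2}$ and mass at most $J^{-2}$. Let $\omega_0$ be its midpoint, and call the indices counted in its mass *exposed*. Every other $S_i\in(-\Lambda,\Lambda]$ is at distance at least $1/(2J^3)$ from the grid with offset $\omega_0$. We write
$$c^\tau=\sigma_{\omega_0}(S+\tau r(w)),\qquad p^\tau=\sigma(S+\tau r(w)).$$
Note that $c^0$ depends only on $S$, so it changes only when a step is taken.

**Algorithm 1** for one stage of training.

1. $\mathcal W_1,\mathcal W_2\leftarrow\emptyset$; $z\leftarrow w_0$; $T\leftarrow1$.
2. If $T\ge2$, return $(z,L)$.
3. Maximize the smallest slack of all cuts over $\|u\|\le1$, to within $1/2$. If the value found is below 1, return $(w_0,L+\Delta/2)$.
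4. If $|\mathcal W_1|/K_1+|\mathcal W_2|/K_2>15$, restart from Line 1.
5. Find a feasible point of OP3 within $1/\kappa$ of the optimum. Set $w\leftarrow w_0+Bu$.
6. If $f(w)>\ell+J$, add the cut of the most violated constraint at $w$ to $\mathcal W_1$ and go to Line 2.
7. If some $\tau\in\mathcal T$ has $f_{c^\tau}(w)\le\ell+6-\eta/\tau$, set $z\leftarrow(Tz+\tau w)/(T+\tau)$ and $T\leftarrow T+\tau$, and go to Line 2.
8. In Settings II and III, let $\hat c=c^\eta$. In Setting I, draw a fresh uniform $\omega$ and let
$$\hat c=c^{\eta/J}+\beta\Big(\sigma_\omega\big(S+\eta\,r(w)\big)-\sigma_\omega\big(S+\tfrac\eta J\,r(w)\big)\Big).$$
9. Add the cut of $\hat c$ to $\mathcal W_2$ and go to Line 2.

An *iteration* is one run through Lines 2–9, up to the first jump or return. An *attempt* lasts from Line 1 until a return or a restart. We first prove correctness, then bound the cost of an iteration, and then count the iterations.

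**Theorem 1. (Correctness of Algorithm 1)** *In Line 8, $\hat c\in[0,1]^n$ and $f_{\hat c}(w)\ge\ell+1$. Whenever Algorithm 1 returns, its output satisfies (1) with $7\Delta/8$ in place of $\Delta$.*

*Proof.* When Line 8 is reached, the tests in Lines 6 and 7 have failed. Hence $f_{c^\eta}(w)>\ell+5$ and $D_{c^{\eta/J}}(w)\le2J$. This proves the first claim in Settings II and III.

In Setting I, write $\hat c=b+\beta(c-b')$ with $b=c^{\eta/J}$. The vectors $b$ and $b'$ are roundings of the same vector, and so are $c$ and $c^\eta$. By Lemma 1(a),
$$\hat c\ge b-\beta b'\ge0,\qquad 1-\hat c=(1-b)-\beta(1-b')+\beta(1-c)\ge0.$$
Since $D_c$ is affine in $c$, (2) gives, at $w$,
$$D_{\hat c}=D_b-\beta D_{b'}+\beta D_c\le(1-\beta^2)D_b+D_{c^\eta}\le4+D_{c^\eta}.$$
So $f_{\hat c}(w)\ge\ell+1$, and all cuts are well defined.

If Line 3 returns, no point of the unit ball has all slacks at least 2. Thus $f(w^*)>\ell$, which means $F(w^*)>L+\Delta/2$.

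For the return in Line 2, consider
$$\Xi=q(w_0)+\sum_{\text{steps }(\tau,w)}\tau\,q(w)+\big\langle\ln(1+e^S)\big\rangle-T(\ell+7).$$
Initially $\Xi\le f(w_0)+\ln2-\ell-7\le\Lambda$. By convexity of $q$, at all times
$$\Xi\ge T\,(f(z)-\ell-7).\tag{3}$$
By convexity of $\ln(1+e^t)$, a step changes $\Xi$ by at most $\tau(f_{p^\tau}(w)-\ell-7)$. By (2) and the tests in Lines 6 and 7,
$$f_{p^\tau}(w)\le(1-\beta)f(w)+\beta f_{c^\tau}(w)\le\ell+7-\frac{\eta}{3\tau}.$$
So every step lowers $\Xi$ by at least $\eta/3$. When $T\ge2$, (3) gives $f(z)\le\ell+7+\Lambda/2$. That is, $F(z)\le L+3\Delta/4+7\mu\le L+7\Delta/8$. $\square$

**Lemma 2.** *An iteration can be carried out with $N\kappa^{O(1)}$ operations and $O(J\Lambda^2)$ oracle calls. If it ends before Line 7, it needs at most one call. With direct access to the examples, all calls of an iteration can be replaced by $O(sn\Lambda)$ operations.*

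*Proof.* To evaluate $f_c$ and its gradient we need only $\langle c\rangle$ and $\langle ca\rangle$, which are linear in $c$. Line 6 takes one call. Every vector that is rounded in Lines 7 and 8 has the form $T'r(z')$ with known $z'$ and $T'\ge1$. For $|\theta|\le\Lambda$ we have $|\mu\theta/T'|\le1/2$, and
$$T'r_i(z')>\theta\iff\Big(\frac{z'}{1-\mu\theta/T'}\Big)^Ta_i<1.$$
So each threshold indicator is a most violated constraint. A rounding or a mass therefore costs $O(J\Lambda)$ calls, and an iteration needs $O(\Lambda)$ of them. With direct access, each is computed in time $O(sn)$.

It remains to treat Lines 3 and 5. There are $\kappa^{O(1)}$ cuts. In the variables $u$ and $P_k=Q_k^{1/2}$, OP3 is convex. It is invariant under orthogonal maps that fix the span of the normals $g$ pointwise. So we may take $u$ in that span and $Q_k$ block diagonal, equal to $I/K_k$ on the complement. This leaves $\kappa^{O(1)}$ variables, and the change of coordinates costs $N\kappa^{O(1)}$. The same reduction applies to Line 3.

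All normals have $\|g\|\le\kappa^2$, as (7) below shows. Take the point found in Line 3, shrunk slightly, together with $P_k=\kappa^{-3}I$ on the span. It is the center of a feasible ball of radius $\kappa^{-O(1)}$ on which $\Psi\le\kappa^{O(1)}$. The optimal solution has norm $\kappa^{O(1)}$. The ellipsoid method [6] therefore solves both problems to the stated precision in $\kappa^{O(1)}$ operations. $\square$

To count the cuts, we show that each one raises the optimum of OP3, and that this optimum stays bounded. The next proof adapts the inscribed-ellipsoid argument of Tarasov, Khachiyan and Erlikh [23].

**Lemma 3.** *If a cut is added to $\mathcal W_k$ and the next test in Line 3 is passed, the optimum of OP3 increases by at least $1/(5K_k)$.*

*Proof.* Let $(u,Q_1,Q_2)$ be the point found in Line 5, let $(g,u)$ be the new cut, and let $(u',Q_1',Q_2')$ solve the new problem. Denote their values by $\Psi$ and $\Psi'$. Since Line 3 is passed, $g\ne0$. We construct a feasible point of the old problem with center $m=(u+u')/2$. With $\delta=(u-u')/2$,
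$$\|m\|^2+\|\delta\|^2=\tfrac12(\|u\|^2+\|u'\|^2).$$

For either pair $Q,Q'$, write $Q=MM^T$ and $Q'=MH^2M^T$ with $H$ positive and diagonal. Define
$$Q^{\rm geo}=MHM^T,\qquad Q^{\rm ar}=M\Big(\frac{I+H}2\Big)^2M^T=\tfrac14(Q+Q'+2Q^{\rm geo}).$$
Both matrices are $\preceq(Q+Q')/2$, and $\det Q^{\rm geo}=\sqrt{\det Q\det Q'}$.

Take an old cut in the corresponding working set, with normal $y$ and slacks $h,h'$ at $u,u'$. By Cauchy–Schwarz, $y^TQ^{\rm geo}y\le hh'$. Also $(y^T\delta)^2=(h-h')^2/4$. Hence both $y^T(Q^{\rm geo}+\delta\delta^T)y$ and $y^TQ^{\rm ar}y$ are at most $((h+h')/2)^2$. So each of $Q^{\rm geo}$, $Q^{\rm geo}+\delta\delta^T$ and $Q^{\rm ar}$ is feasible with center $m$. For each of them, $\|m\|^2$ plus the trace is at most the average of $\|u\|^2+\operatorname{tr}Q$ and $\|u'\|^2+\operatorname{tr}Q'$.

For the index other than $k$, use $Q^{\rm geo}$. For index $k$, let $\gamma=(g^TQ'g/g^TQg)^{1/2}$. The new cut gives $g^TQ'g\le4(g^T\delta)^2$.

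- If $\gamma\ge1/2$, use $Q^{\rm geo}+\delta\delta^T$. Here $\delta^T(Q^{\rm geo})^{-1}\delta\ge(g^T\delta)^2/g^TQ^{\rm geo}g\ge\gamma/4\ge1/8$.
- If $\gamma<1/2$, use $Q^{\rm ar}$. Some $H_{jj}$ is below $1/2$, so $\prod_j(1+H_{jj})^2/(4H_{jj})\ge9/8$.

In both cases the determinant is at least $\frac98\det Q^{\rm geo}$. The old optimum $\Psi^*$ therefore satisfies $\Psi^*\le\frac12(\Psi+\Psi')-\ln(9/8)/K_k$. Since $\Psi\le\Psi^*+1/\kappa$ and $K_k\le\kappa/100$, we get $\Psi'-\Psi^*\ge(2\ln(9/8)-0.01)/K_k\ge1/(5K_k)$. $\square$

The next lemma shows that all expensive cuts made between two steps are close to one fixed constraint.

**Lemma 4.** *In Line 9, let $v=f_{\hat c}(w)-\ell$. Then*
$$\mathbb E\Big[\big\langle(\hat c-c^0)^2\big\rangle/v^2\Big]=O\Big(\frac{\Lambda}{\kappa\eta^2}\Big).$$
*In Setting I the expectation is over the fresh $\omega$, given the past. In Settings II and III the bound holds surely.*

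*Proof.* All functions are evaluated at $w$. Since the tests in Lines 6 and 7 failed, every $\tau\in\mathcal T$ has $f_{c^\tau}>\ell+6-\eta/\tau$ and $D_{c^\tau}\le J+\eta/\tau$. By (2), $f_{p^\tau}\ge f_{c^\tau}-\frac2JD_{c^\tau}-1$. Hence
$$f_{p^\tau}\ge\ell-3\eta/\tau,\qquad D_{p^\tau}\le J+3\eta/\tau\qquad(\tau\in\mathcal T).\tag{4}$$
The function $\tau\mapsto f_{p^\tau}$ is non-decreasing, so $D_{p^\tau}$ is non-increasing. Since $\sigma'\le\min\{\sigma,1-\sigma\}$, we have $\langle|dp^\tau/d\tau|\rangle\le D_{p^\tau}$. Integrate this, using (4) on the $O(\Lambda)$ dyadic intervals and $|r_i|\le\kappa^2$ below $\min\mathcal T$. We obtain
$$\langle|p^\tau-p^0|\rangle\le J\tau+O(\Lambda\eta)\qquad(\tau\in\mathcal T).\tag{5}$$

Next we pass from $p^\tau$ to $c^\tau$. Fix $i$, and let $t=S_i$, $t'=S_i+\tau r_i$, $d=|\sigma(t')-\sigma(t)|$ and $\nu=\min\{\sigma'(t),\sigma'(t')\}\le1/4$. Since $|\sigma'(t)-\sigma'(t')|\le d$, Lemma 1(c) gives
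$$|c_i^\tau-c_i^0|\le4d+6\nu/J+2\kappa^{-2}.$$
If $t$ or $t'$ lies outside $(-\Lambda,\Lambda]$, then $\nu\le\kappa^{-2}$. Suppose both lie inside, $i$ is not exposed, and $c_i^\tau\ne c_i^0$. Then a grid point lies between $t$ and $t'$, so $|t'-t|\ge1/(2J^3)$. As $\sigma'$ is unimodal, $d\ge\nu/(2J^3)$, and thus $\nu^2/J^2\le Jd$. The exposed indices form a fraction of at most $J^{-2}$. Averaging the squares gives
$$\big\langle(c^\tau-c^0)^2\big\rangle=O\big(J\langle|p^\tau-p^0|\rangle+J^{-4}\big).\tag{6}$$

*Setting I.* By (5) and (6), $\langle(c^{\eta/J}-c^0)^2\rangle=O(J\Lambda\eta+J^{-4})=O(\Lambda J^{-4})$. The entries of $\hat c-c^{\eta/J}$ lie in $[-1,1]$, and each $p_i^\tau$ is monotone in $\tau$. So Lemma 1(d) and (5) give
$$\mathbb E\big\langle(\hat c-c^{\eta/J})^2\big\rangle\le3\langle|p^\eta-p^0|\rangle+6\kappa^{-2}=O(\Lambda J^{-4}).$$
Finally, $v\ge1$, and $J^{-4}\le1/(\kappa\eta^2)$ because $J^{14}\ge\kappa$.

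*Setting II.* By (5) and (6), $\langle(c^\eta-c^0)^2\rangle=O(\Lambda J^2\eta+J^{-4})=O(\Lambda J^{-4})$. Here $J^{-4}\le1/(\kappa\eta^2)$ because $J^{16}\ge\kappa$.

*Setting III.* Since $\sigma'\le1/4$, we have $2(\sigma(t')-\sigma(t))^2\le\int_t^{t'}(\sigma(t')-\sigma(y))\,dy$. By (2), $f_{p^\eta}\le\ell+v+1$. Integrating (4) as before,
$$2\big\langle(p^\eta-p^0)^2\big\rangle\le\int_0^\eta(f_{p^\eta}-f_{p^\tau})\,d\tau=O\big(\eta(v+\Lambda)\big).$$
By Lemma 1(c), $\langle(c^\eta-c^0)^2\rangle=O(\eta(v+\Lambda)+J^{-2})$. Dividing by $v^2$ leaves $O(\Lambda J^{-2})$, and $J^{-2}\le1/(\kappa\eta^2)$ because $J^6\ge\kappa$. $\square$

**Lemma 5.** *An attempt takes at most $15\Lambda/\eta$ steps and adds at most $16K_k$ cuts to $\mathcal W_k$. In Setting I it ends in a restart with probability at most $1/2$. In Settings II and III it never does.*

*Proof.* We always have $T\le3$ and $f\ge\ell-\Lambda$, so (3) gives $\Xi\ge-3(\Lambda+7)$. Since $\Xi$ starts at most at $\Lambda$ and falls by at least $\eta/3$ per step, there are at most $3(4\Lambda+21)/\eta\le15\Lambda/\eta$ steps. The bound on the cuts is enforced by Line 4.

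Suppose the attempt ends in a restart. By Lemma 3, the optimum of OP3 then exceeds 3. On the other hand, Line 3 has just found a point $u$ with all slacks at least 1. Complete it with $Q_k=(K_kI+\sum_{\mathcal W_k}gg^T)^{-1}$. Then $g^TQ_kg\le1$ for all cuts in $\mathcal W_k$, and $\operatorname{tr}Q_k\le N/K_k$. So this point is feasible, with value at most
$$2+\frac{V_1}{K_1}+\frac{V_2}{K_2},\qquad V_k=\ln\det\Big(I+\frac1{K_k}\sum_{\mathcal W_k}gg^T\Big).$$
A restart therefore requires $V_1/K_1+V_2/K_2>1$.

To bound $V_k$, let $\mathcal Ac=(B/\mu)\langle ca\rangle$. The cut of $c$ at $w_0+B\bar u$, with violation $v\ge1$, has normal
$$g=\frac2v\Big(\frac{Bw_0}{C\mu}+4\Lambda\bar u-\mathcal Ac\Big).\tag{7}$$
Here $B\|w_0\|/(C\mu)\le8\Lambda\kappa$ and $BR/\mu\le3\Lambda\sqrt\kappa$. In particular, $\|g\|\le\kappa^2$.

Suppose the normals in $\mathcal W_k$ are written as $g_j=y_j-\mathcal Ae_j+h_j$. Here the $y_j$ lie in a subspace of dimension $\rho$, $\|h_j\|\le8\Lambda$, and $\sum_j\langle e_j^2\rangle\le E$. We claim that
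$$V_k=O\Big(\rho\Lambda+\Lambda\sqrt{\kappa E/K_k}+\Lambda^2\Big).\tag{8}$$
By Fischer's inequality, the determinant is at most the product of the determinants of its two diagonal blocks, on the subspace and on its complement. The first block contributes at most $\rho\ln(1+16\kappa^4)$ to $V_k$.

For the second block, let $Y$ be the matrix whose columns are the projections of the $\mathcal Ae_j$ onto the complement. We use $(y+h)(y+h)^T\preceq2yy^T+2hh^T$, the concavity of $\ln\det$, and $\ln(1+x^2)\le x$ for $x\ge0$. They bound the contribution by
$$\ln\det\Big(I+\frac{2YY^T}{K_k}\Big)+\frac2{K_k}\sum_j\|h_j\|^2\le\sqrt{2/K_k}\,\|Y\|_*+O(\Lambda^2),$$
where $\|\cdot\|_*$ is the sum of the singular values. Before projection, $Y$ is the product of the matrix with columns $Ba_i/(\mu\sqrt n)$ and the matrix with columns $e_j/\sqrt n$. So $\|Y\|_*$ is at most the product of their Frobenius norms, which is at most $3\Lambda\sqrt{\kappa E}$. This proves (8).

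For $\mathcal W_1$, take the span of $w_0$ and $e_j=2c/v$. Since $v>J$, we have $E\le64K_1/J^2$. Thus
$$V_1=O(\Lambda\sqrt\kappa/J+\Lambda^2)=O(K_1/\Lambda).$$

For $\mathcal W_2$, take the span of $w_0$ and of all vectors $\mathcal Ac^0$ that occur during the attempt. Its dimension is $\rho\le2+15\Lambda/\eta$. Take $e_j=2(\hat c-c^0)/v$. By Lemma 4, we may use $E=O(K_2\Lambda/(\kappa\eta^2))$. This holds surely in Settings II and III, and with probability at least $1/2$ in Setting I by Markov's inequality. Then
$$V_2=O(\Lambda^2/\eta)=O(K_2/\Lambda).$$

The implied constants are absolute and $\kappa$ is large. In this event, therefore, $V_1/K_1+V_2/K_2\le1$, and no restart occurs. $\square$

Combining the lemmas gives the main result.

**Theorem 2. (Number of Most Violated Constraints)** *For every training sample with $\|x_i\|\le R$, an $\epsilon$-accurate solution is computed*

- *in Setting I with an expected number of $O(\kappa^{3/7}\log^6\kappa)$ oracle calls, and*
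- *in Setting II deterministically with $O(\kappa^{7/16}\log^6\kappa)$ oracle calls.*

*There is no other access to the data. The remaining work is $N\kappa^{O(1)}$, in expectation in Setting I.*

*Proof.* Accuracy follows from Theorem 1. By Lemma 5, each of the $O(\Lambda)$ stages needs at most two attempts in expectation, and exactly one in Setting II. By Lemmas 2 and 5, an attempt makes
$$O(K_1+K_2J\Lambda^2)=O\big(\Lambda^3\sqrt\kappa/J+\Lambda^5J/\eta\big)$$
calls. Both $\sqrt\kappa/J$ and $J/\eta$ are $O(\kappa^{3/7})$ in Setting I and $O(\kappa^{7/16})$ in Setting II. $\square$

For the running time, the dependence on $N$ must be removed, since $N$ can be as large as $sn$.

**Theorem 3. (Time Complexity)** *With direct access to the examples, an $\epsilon$-accurate solution can be computed deterministically in time*
$$O(sn\,\kappa^{1/3}\log^5\kappa)+s\,\kappa^{O(1)}.$$

*Proof.* Let $s_i$ be the number of non-zero features of $x_i$, and let $d_j=\frac1n\sum_is_ix_{ij}^2$. Then $\sum_jd_j\le sR^2$. In time $O(sn)$, delete all features with $d_j\le\epsilon/C$. At most $s\kappa$ features remain.

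Split $w^*=w'+w''$ into its remaining and deleted coordinates. By Cauchy–Schwarz,
$$\big\langle(a^Tw'')^2\big\rangle\le\sum_jd_j(w''_j)^2\le\frac\epsilon C\|w''\|^2.$$
Hence $\langle|a^Tw''|\rangle\le\|w''\|^2/(2C)+\epsilon/2$, and so $F(w')\le F(w^*)+\epsilon/2$.

It thus suffices to solve the reduced problem to precision $\epsilon/2$. In Setting III, Lemma 5 gives $O(\Lambda(K_1+K_2))=O(\kappa^{1/3}\Lambda^4)$ iterations in total. By Lemma 2, each takes time $O(sn\Lambda)+s\kappa^{O(1)}$. $\square$

We now compare these bounds with earlier ones. Theorem 2 improves the $O(\kappa)$ bound of [8, 24] for the same oracle. It does not conflict with the lower bounds of [25], which concern the standard rule for choosing query points.

Karmarkar, O'Carroll and Sidford [10, 11] solve composite Euclidean games and hard-margin SVMs with a number of matrix-vector products that corresponds to $\tilde O(\kappa^{1/3})$. The exponent $1/3$ for passes over the data is thus not new here. Their methods use the whole vector of margins and arbitrary combinations of examples, which the oracle of Theorem 2 does not provide. They also leave the running time open, and their later time bounds [12] are randomized and concern hard margins. What Theorem 3 adds is a deterministic time bound for sparse soft-margin problems.

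Recent work combines level methods with stable centers when the domain and the gradients have different, known geometries. The resulting rates are $1/T$ for Lipschitz objectives [4, 18] and $1/T^3$ for smooth ones [16, 17]. In our scaling they correspond to the exponents $1/2$ and $1/3$. Theorem 2 gets below $1/2$ with a non-smooth oracle and without knowing the covariance of the data.

Some ingredients have precedents beyond those already cited. Bubeck and Lee [3] combine cutting-plane centers with accelerated methods. Each bracket in OP3 is a Gaussian relative entropy, up to scaling, as in confidence-weighted learning [5]. The correction in Line 8 has the form of a control variate [9].

We do not improve on randomized methods that sample individual examples. For examples with at most $s$ non-zero features, these take expected time $\tilde O(s\kappa)$ [21] or $\tilde O(s(n+\sqrt{n\kappa}))$ [2, 22]. They remain faster when both randomness and such access are available.

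### 3.2 Ordinal Regression

The ordinal regression SVM of [7] is OP1 with the vectors $a_i$ replaced by the differences $x_i-x_j$, over all pairs with $y_i>y_j$. Its most violated constraint can be found in time $O(sn+n\log n)$ without listing the pairs. This is shown in [7] for a fixed number of ranks and in [1] for arbitrary ranks.

**Theorem 4.** *Both bounds of Theorem 2 hold for ordinal regression SVMs.*

*Proof.* The differences have norm at most $2R$, and the bounds of Theorem 2 do not depend on the number of vectors. $\square$

## 4. HOW FAR CAN THE BOUNDS BE IMPROVED?

Let a *generalized call* take a point $w$ and any function $\phi$, and return $\langle c\rangle$ and $\langle ca\rangle$ for $c_i=\phi(w^Ta_i)$. Each rounding and each mass is one such call, so Setting III needs $\tilde O(\kappa^{1/3})$ of them. The standard resisting-oracle argument [19], which Kornowski and Shamir [13] used for hard margins, shows that this exponent cannot be lowered. We include it for completeness.

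**Theorem 5.** *For $\epsilon=1/4$, every deterministic algorithm that sees the data only through generalized calls needs $\Omega(\kappa^{1/3})$ of them on some sample.*

*Proof.* Let $a_i=e_i-e_{i-1}$ for $i=1,\dots,n$, where $e_0,\dots,e_n\in\mathbb R^{2n+2}$ are orthonormal. Let $C=4n^3$, so that $\kappa=32n^3$. The vector $\sum_ii\,e_i$ has zero loss and squared norm at most $n^3$. Hence $F(w^*)\le1/8$.

Treat the output as a final call. At call $t\le n/4$, choose $e_{t-1}$ and $e_{n-t+1}$ orthogonal to the first $t$ query points and to all vectors chosen so far. Vectors chosen later will also be orthogonal to these points. The examples with $t\le i\le n-t+1$ then have margin zero, so they receive equal coefficients. Their sum is $e_{n-t+1}-e_{t-1}$. The answer is thus determined by the vectors already chosen.

At each of these query points the loss is at least $(n-2t+2)/n\ge1/2$. So none of them is $1/4$-accurate. $\square$

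## 5. CONCLUSIONS

We gave a cutting-plane algorithm for linear SVMs that needs $\tilde O(\kappa^{3/7})$ most violated constraints in expectation and $\tilde O(\kappa^{7/16})$ deterministically. With direct access to the examples, it trains in deterministic time $\tilde O(sn\kappa^{1/3})+s\kappa^{O(1)}$.

The results are theoretical. We have not implemented the algorithm, and OP3 is considerably more expensive than the usual quadratic program over the working set. A cheaper center with the same guarantees would be useful. It also remains open where the best deterministic exponent for most violated constraints lies between $1/3$ and $7/16$.
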